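\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\dist}{dist}

\title{Two Copies of the Supernet: Tight State Bounds for\\ Deterministic Single-Loop Bi-level Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiable architecture search with truncated implicit gradients keeps only the $P$ supernet weights and the $d$ architecture parameters between iterations. Single-loop methods that remove the truncation bias keep a second vector of length $P$. We show that this second vector is essentially necessary for deterministic, time-invariant iterations, including nonlinear and adaptive ones.

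First, take a locally Lipschitz iteration with $K\le P$ Hessian-vector products per step and fewer than $d+2P-K$ real state variables. For almost every small perturbation of any smooth problem with a nondegenerate solution, no linearly attracting fixed point returns that solution. For $K\ge1$ the threshold is tight to within one variable.

Second, take any finite-state iteration with $q$ combined gradient and Hessian-vector evaluations per step. Require that, on normalized quadratic problems with condition number $\kappa$, it has fixed points and all of them are $\epsilon$-stationary. For $d>2q$ and $P\ge12q^3$, the least number of state bits is $2P\log_2^+(\rho^q/\epsilon)$ up to explicit error terms, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Third, the first result extends in the worst case to $m$ levels. In high dimension, $2^{m-1}$ copies of the innermost variable are then necessary and sufficient.
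\end{abstract}

\section{Introduction}

Weight sharing makes neural architecture search (NAS) affordable. DARTS \cite{darts} trains a single supernet and interleaves updates of its weights $w\in\R^P$ with updates of a relaxed architecture $\alpha\in\R^d$. Each iteration costs a fixed number of derivative evaluations, and the basic scheme passes only $(w,\alpha)$ to the next one.

Zhang et al.\ \cite{idarts} asked whether a method of this form can solve the underlying bi-level problem. Their method, iDARTS, computes the architecture gradient, or hypergradient, from the implicit function theorem, with a fixed number of Neumann terms in place of the inverse Hessian. Their convergence statement concerns this approximated hypergradient, whose zeros need not be stationary points of the true objective. Later single-loop methods \cite{amigo,soba,fsla} remove the bias by also keeping an adjoint vector, which is as large as the supernet.

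Could a better iteration be exact without that vector? It might learn its Neumann coefficients, store a sketch of the adjoint, or encode the adjoint in a displacement of the weights. The impossibility results we know of concern particular algorithms \cite{loops,zhou} and exclude none of these. This paper answers the question for general deterministic, time-invariant iterations. We put no algebraic restriction on how they choose queries or combine answers.

Our contributions are as follows.
\begin{itemize}
\item We determine, to within one coordinate, the state needed by a locally Lipschitz method that converges locally linearly to the exact solution. With $1\le K\le P$ Hessian-vector products per iteration it is $d+2P-K$, whatever the number of gradient evaluations (Theorem~\ref{thm:exact}).
\item We determine the trade-off between bits of state, work per iteration and accuracy of the fixed points on high-dimensional quadratic problems, with matching leading constants and no continuity assumption (Theorem~\ref{thm:bits}). For well-conditioned methods with at most $(2-\delta)P$ real variables, a bias that is geometric in the work per iteration is unavoidable (Corollary~\ref{cor:floor}).
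\item In the setting of the first result, we show that the worst-case number of copies of each variable doubles with every level of optimization above it (Theorem~\ref{thm:multi}).
\end{itemize}

\section{Preliminaries: Bi-level Optimization and Single-Loop Methods}

As in \cite{idarts}, $\cL_1$ is the training loss and $\cL_2$ is the validation loss. The problem is
\[
\min_\alpha\ F(\alpha)=\cL_2(w^*(\alpha),\alpha),\qquad w^*(\alpha)=\operatorname*{argmin}_w\cL_1(w,\alpha).
\]
Write $x=(w,\alpha)$ and $\mathbf H=\nabla^2\cL_1$, with blocks $H=\nabla^2_{ww}\cL_1$ and $B=\nabla^2_{w\alpha}\cL_1$. Then
\[
\nabla F=\nabla_\alpha\cL_2+B^\top v,\qquad v=-H^{-1}\nabla_w\cL_2,
\]
and $v$ is the \emph{adjoint}. With $V=(v,0)\in\R^{P+d}$, stationary points solve
\begin{equation}\label{eq:kkt}
\nabla_w\cL_1=0,\qquad \nabla\cL_2+\mathbf HV=0 .
\end{equation}
A solution is \emph{nondegenerate} if $H\succ0$ and $\nabla^2F\succ0$ there. Near such a point, the argmin may be read locally.

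A \emph{call} of order $r\ge0$ names a point $x$ and \emph{directions} $u_1,\dots,u_r$. For every loss, it returns the value and the gradient at $x$ of $D^r\cL_j(\cdot)[u_1,\dots,u_r]$. Order $0$ gives values and gradients. Order $1$ gives Hessian-vector products, including the mixed derivatives.

\begin{definition}
A \emph{single-loop method} keeps a state $s$. One iteration makes a fixed number of calls of fixed orders, each determined by $s$ and the earlier answers of that iteration. From $s$ and all the answers, it then computes a new state $\Phi(s)$ and an output $\alpha$. These rules are deterministic, Borel measurable and the same in every iteration.
\end{definition}

Only the state is counted. Within an iteration, the method has exact arithmetic and unlimited workspace.

\section{Persistent State: From Truncation to Lifting}

\textbf{Truncated hypergradients.} One-step unrolling \cite{darts}, truncated back-propagation \cite{shaban} and the truncated Neumann series \cite{lorraine,idarts} rebuild the adjoint in every iteration. Ji et al.\ \cite{loops} proved that unrolling with a fixed depth has a non-vanishing error, and Zhou et al.\ \cite{zhou} sharpened the analysis of that algorithm.

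\textbf{Tracking the adjoint.} Warm-starting the linear system \cite{pedregosa,amigo,soba,fsla} gives iterations on $(w,v,\alpha)$ whose fixed points solve \eqref{eq:kkt}. Their memory cost has motivated randomized subspace variants \cite{bros}. Oracle lower bounds for bi-level optimization, such as \cite{gu}, count calls and leave the state unrestricted. Memory--query trade-offs such as \cite{marsden} concern single-level nonsmooth minimization.

\textbf{Minimal lifting.} The closest results are in operator splitting. Ryu \cite{ryu} and Malitsky and Tam \cite{mt} determined how many copies of the variable a fixed-point iteration needs for a sum of monotone operators. Their schemes evaluate each resolvent once and are otherwise linear. We ask their question for bi-level problems, with nonlinear rules and repeated evaluations. Reading a fixed point as a certificate, and bounding its size, also has precedents in mechanism design \cite{mr} and distributed computing \cite{dgs}.

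\section{State Complexity of Single-Loop Methods}

This section treats exact solutions, approximate solutions and multi-level problems in turn. All proofs are in Appendix~A.

\subsection{Exact Solutions}

\begin{assumption}\label{as:1}
\leavevmode
\begin{enumerate}
\item The base losses are $C^\infty$ and have a nondegenerate solution.
\item The state lies in $\R^S$, and the rules of the method are locally Lipschitz on open domains.
\item One iteration uses $K$ directions in total, and any fixed number of calls of order $0$.
\end{enumerate}
\end{assumption}

Some regularity is needed in item 2, since otherwise one real number could encode a whole vector.

A method can be tailored to a single problem, so we test it on a neighborhood, in the spirit of prevalence \cite{hsy}. Put
\[
\cL_j^\theta(x)=\cL_j(x)+e^{-\|x\|^2}\theta_j(x).
\]
Here $\theta$ ranges over a small open ball $\Theta$ around $0$ in the space of tuples of polynomials of a fixed, sufficiently large degree, specified in Appendix~A. Each perturbed problem has a nondegenerate solution $x^*(\theta)$ near the original one, with architecture $\alpha^*(\theta)$.

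A fixed point $s$ is \emph{regular} if $\|\Phi(s')-s'\|\ge c\|s'-s\|$ for some $c>0$ and all $s'$ near $s$. Every linearly attracting fixed point is regular. Indeed, some power $\Phi^k$ then halves the distance to $s$, so
\[
\tfrac12\|s'-s\|\le\|\Phi^k(s')-s'\|\le C_k\|\Phi(s')-s'\|.
\]
The method is \emph{exact at $\theta$} if it has a regular fixed point with output $\alpha^*(\theta)$.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{as:1}, suppose that the method is exact on a subset of $\Theta$ that is not Lebesgue null. Then $K\ge1$ and
\[
S\ \ge\ d+P+\max\{P-K,0\}.
\]
Conversely, for $1\le K\le P$, there is a method with $S=d+2P-K+1$ that converges locally linearly to the solution for all small $\theta$.
\end{theorem}

The proof has two parts. A perturbation that changes no answer leaves a fixed point in place. So an exact method must call the true solution, and its directions there must span the adjoint or the tangent space of the graph of $w^*$. On the other hand, until such a vector is used, we can move it without changing any earlier answer. The method therefore has to read it from its state.

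\subsection{Approximate Solutions}

We now count bits and drop continuity. A \emph{pass} names a pair $(x,u)$ and returns $\cL_j(x)$, $\nabla\cL_j(x)$ and $\nabla^2\cL_j(x)u$ for $j=1,2$.

\begin{assumption}\label{as:2}
The losses are quadratic, with $\|\nabla\cL_j(0)\|\le2$, $\|\nabla^2\cL_j\|\le2$, $\kappa^{-1}I\preceq H\preceq I$ and $\nabla^2F\succeq I$, where $\kappa\ge2$.
\end{assumption}

Call a method \emph{$\epsilon$-accurate} if, on every such problem, it has a fixed point and the output at every fixed point satisfies $\|\nabla F(\alpha)\|\le\epsilon$. This holds whenever the method, from every initial state, settles at an $\epsilon$-stationary architecture.

Below, $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, logarithms have base $2$, $\log^+=\max\{\log,0\}$, and $C$ denotes absolute constants.

\begin{theorem}\label{thm:bits}
Let $0<\epsilon<1$ and $q\ge1$. If $d>2q$ and $P\ge12q^3$, every $\epsilon$-accurate method with at most $2^M$ states and $q$ passes per iteration satisfies
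\[
M\ \ge\ 2(P-6q^2)\log^+\frac{\rho^q}{\epsilon}-CP\log(\kappa q).
\]
Conversely, for all $P$ and $d$, Algorithm~\ref{alg} is $\epsilon$-accurate, uses $q$ passes per iteration, reaches a fixed point from every state, and has
\[
M\ \le\ 2P\log^+\frac{\rho^q}{\epsilon}+d\log\frac1\epsilon+C(P+d)\log(\kappa q).
\]
\end{theorem}

The bounds agree to leading order when $P\gg q^3$ and the term $2P\log^+(\rho^q/\epsilon)$ dominates the others. In that regime, one pass is worth $2P\log(1/\rho)=\Theta(P/\sqrt\kappa)$ bits. The lower bound extends to every class of problems that contains these quadratics.

Algorithm~\ref{alg} recomputes the leading digits of $(w^*,v)$ in each iteration and stores only a correction. Its grids, its norm $\|\cdot\|_*$ and its constants are given in Appendix~A.

\begin{algorithm}[t]
\caption{One iteration with a stored correction}\label{alg}
\textbf{State}: grid points $\alpha\in\R^d$ and $\xi\in\R^{2P}$.
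\begin{algorithmic}[1]
\STATE From $y=0$, run $q-1$ Chebyshev steps on $r(y)=0$, where $y=(w,v)$ and $r(y)=(\nabla_w\cL_1,\nabla_w\cL_2+Hv)$. Add $\xi$ to the result.
\STATE With one more pass, evaluate $r$ and $\hat g=\nabla_\alpha\cL_2+B^\top v$ at this point.
\STATE If $\|r\|_*>\tau$, set $\xi\leftarrow\operatorname{round}(\xi-r)$.
\STATE Otherwise, if $\|\hat g\|>3\epsilon/4$, set $\alpha\leftarrow\operatorname{round}(\alpha-\hat g/L)$.
\end{algorithmic}
\end{algorithm}

Rounding a real-valued state turns Theorem~\ref{thm:bits} into a lower bound on the bias.

\begin{corollary}\label{cor:floor}
Let $0<\delta\le1$, $\Gamma\ge1$, $d>2q$ and $P\ge24q^3/\delta$. Consider a method with $q$ passes and state in $\R^S$, $S\le(2-\delta)P$, whose output is a $\Gamma$-Lipschitz function of the state. Suppose that on every problem of Assumption~\ref{as:2} it has a fixed point $s^*$ with $\|s^*\|\le\Gamma$, with output satisfying $\|\nabla F\|\le\epsilon<1/2$, and with
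\[
\Gamma^{-1}\|s-s^*\|\le\|\Phi(s)-s\|\le\Gamma\|s-s^*\|\qquad\text{for }\|s\|\le\Gamma .
\]
Then $\epsilon\ge\rho^{4q/\delta}(\Gamma\kappa q)^{-C/\delta}$.

For $q\ge C\sqrt\kappa\log\kappa$, iDARTS with a Chebyshev polynomial in place of the Neumann polynomial has such fixed points with $S=P+d$, $\Gamma=\kappa^{O(1)}$ and $\epsilon=\kappa^{O(1)}\rho^q$.
\end{corollary}

\subsection{Multi-level Optimization}

In an $m$-level problem \cite{sato}, the variable is $x=(x_1,\dots,x_m)$ with $x_i\in\R^{P_i}$, $x_1=w$ and $x_m=\alpha$. Level $i$ minimizes $F_i$ over $x_i$, where $F_i$ is $\cL_i$ with the responses of the lower levels substituted. A solution is nondegenerate if $\nabla_{x_i}F_i=0$ and $\nabla^2_{x_i}F_i\succ0$ for $i=1,\dots,m$. Perturbations and exactness are defined as before.

\begin{theorem}\label{thm:multi}
Let $m\ge2$ and $P_i\ge2^{m-1}$ for all $i$. There is a quadratic base problem with the following property. Every method that satisfies Assumption~\ref{as:1} with $K<P_m$, and is exact on a non-null subset of $\Theta$, has
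\[
S\ \ge\ \sum_{i=1}^m2^{m-i}P_i-2^m(m+1)(K+1).
\]
Conversely, for every smooth base problem with a nondegenerate solution, there is a method with $S=\sum_i2^{m-i}P_i$, and with $K$ depending only on $m$, that converges locally linearly to the solution for all small $\theta$.
\end{theorem}

\section{Implications for Differentiable NAS}

\textbf{Fixed-depth search.} The state $(w,\alpha)$ of iDARTS has dimension $P+d$. By Theorem~\ref{thm:exact}, a Lipschitz single-loop method with this much state needs at least $P$ Hessian-vector products per iteration to be exact, except on a null set of perturbations. More inner training steps do not help. With one product per iteration, the state $(w,v,\alpha)$ of SOBA \cite{soba} is minimal to within one coordinate.

\textbf{Minibatches.} Suppose that the only randomness in an update $s\leftarrow s+\gamma_tG(s)$ is the minibatch. The update is deterministic when all minibatch losses coincide, and our bounds then apply to $\Phi(s)=s+G(s)$. They therefore constrain the equilibria of such a method on any class that includes noiseless problems.

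\textbf{What is not covered.} The results do not bound peak memory within an iteration. They do not cover depths that grow over time, or methods whose state never settles. They also exclude averaging over internal randomness, and this exclusion matters. At $w^*(\alpha)$, a change of variables gives
\[
\int_{\R^P}e^{-\|Hu+\nabla_w\cL_2\|^2/2}\,(\nabla_\alpha\cL_2+B^\top u)\,du=\frac{(2\pi)^{P/2}}{\det H}\,\nabla F(\alpha).
\]
Thus a single product in a random direction can have a mean that is a positive multiple of the hypergradient. We do not determine the variance that such estimators must have.

\section{Conclusion}

We determined how much state a deterministic single-loop method needs for bi-level optimization. For Lipschitz methods, exact linear convergence takes two copies of the weights, less one coordinate per Hessian-vector product. On high-dimensional quadratic problems, accuracy $\epsilon$ takes two copies stored to about $\log(\rho^q/\epsilon)$ bits per coordinate. The corresponding trade-off between state and variance for internally randomized methods remains open.

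\section*{A. Proof}

\subsection*{A.1. Three lemmas for exact methods}

This subsection treats $m\ge2$ levels, with $N=\sum_iP_i$. Define the iterated Lagrangian by $y_1=x_1$, $\Lambda_1=\cL_1$ and
\[
y_{k+1}=(y_k,y_k',x_{k+1}),\qquad \Lambda_{k+1}=\cL_{k+1}+\ip{y_k'}{\nabla_{y_k}\Lambda_k}.
\]
Put $y=y_m$ and $\Lambda=\Lambda_m$. Write $x_{i,\emptyset}=x_i$, and let $x_{i,A\cup\{k+1\}}$ be the copy in $y'_k$ of the block $x_{i,A}$ of $y_k$. Thus $y$ consists of the blocks $x_{i,A}\in\R^{P_i}$ with $A\subseteq I_i=\{i+1,\dots,m\}$, and it has dimension $\sum_i2^{m-i}P_i$. For $m=2$, the equation $\nabla\Lambda=0$ is \eqref{eq:kkt}.

\begin{lemma}\label{lem:lift}
Let $X_i(\tau)=\sum_{A\subseteq I_i}x_{i,A}\prod_{j\in A}\tau_j$. Then
\begin{equation}\label{eq:lift}
\Lambda(y)=\sum_{i=1}^m\partial_{\tau_{i+1}}\cdots\partial_{\tau_m}\cL_i(X(\tau))\big|_{\tau=0}.
\end{equation}
A nondegenerate solution extends to a critical point $y^*$ of $\Lambda$ with invertible Hessian. The $\alpha\alpha$ block of the inverse is $(\nabla^2F_m)^{-1}$.
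\end{lemma}

\begin{proof}
Formula \eqref{eq:lift} follows by induction, because $X$ is linear in $y$ and
\[
\ip{y_k'}{\nabla_{y_k}\Lambda_k}=\partial_{\tau_{k+1}}\Lambda_k(y_k+\tau_{k+1}y_k')\big|_{\tau_{k+1}=0}.
\]
For the second claim, suppose that $\Lambda_k$ has a local branch of critical points $y_k(x_{>k})$ that contains the responses of levels $1,\dots,k$ and has invertible Hessian $G$. This holds for $k=1$.

Then $\Lambda_{k+1}$ is critical in $(y_k,y_k')$ at $y_k=y_k(x_{>k})$ and $y_k'=-G^{-1}\nabla_{y_k}\cL_{k+1}$. Its Hessian in these variables has the invertible form $\left(\begin{smallmatrix}*&G\\G&0\end{smallmatrix}\right)$, and its critical value is $F_{k+1}$. The remaining gradient is therefore $\nabla_{x_{k+1}}F_{k+1}=0$, and the Schur complement is $\nabla^2_{x_{k+1}}F_{k+1}\succ0$. The implicit function theorem continues the induction.
\end{proof}

In particular $y^*(\theta)$ is smooth. A dot denotes the derivative along a perturbation $\dot\theta$. If $\dot\Lambda$ is the Lagrangian of the losses $\dot\cL_j=e^{-\|x\|^2}\dot\theta_j$, then
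\begin{equation}\label{eq:sens}
\dot y^*=-(\nabla^2\Lambda)^{-1}\nabla\dot\Lambda(y^*).
\end{equation}
This depends only on the derivatives of the $\dot\cL_j$ at $x^*$ up to order $m$.

\paragraph{Local perturbations.} Let $n$ be the number of calls per iteration and put $R=\max\{K,m\}+1$. The degree in the definition of $\Theta$ may be any number that is at least $(n+1)(R+1)$. By Hermite interpolation, we can then prescribe the order-$R$ Taylor polynomials of the $\dot\cL_j$ at any $n+1$ distinct points.

When we give a formula for a \emph{local perturbation}, we mean a $\dot\theta$ that matches the formula to order $R$ at $x^*$ and vanishes to order $R$ at every other called point. We choose it linearly in the formula. Losses that are not mentioned are not perturbed.

A perturbation is \emph{invisible} to a call if the losses $\dot\cL_j$ give zero answers to it. Answers are linear in the losses. So if $\dot\theta$ is invisible before call $t$, the runs from the same state on $\theta$ and on $\theta+h\dot\theta$ make identical calls up to and including call $t$.

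\paragraph{Notation for a fixed point.} List the directions used at the point $x^*$, in order of use, as $u_1,u_2,\dots$. Let $U_k$ be the span of the first $k$, and $U$ the span of all of them. Fix a finite list of pairs $(Y,\Pi)$, where $Y(\theta)$ is a smooth matrix function and $\Pi$ is a linear map from $\R^N$ to the space in which the columns of $Y$ lie.

\begin{lemma}\label{lem:typical}
Suppose that the method is exact on a non-null set $\mathcal S$. Then there are $\theta\in\mathcal S$, a fixed point $s$ for $\theta$, and a linear map $D$ from perturbations to $\R^S$ with the following properties.
\begin{enumerate}
\item[(a)] If $\dot\theta$ is invisible to all calls, then $\dot\alpha^*=0$.
\item[(b)] Let $D\dot\theta=0$, let $\dot\theta$ be invisible before call $t$, and let call $t$ be made at $x^*$. Then $\dot x^*=0$. If this call uses $u_k$, and $Y\gamma\in\Pi U_k$ for a listed pair and a vector $\gamma$, then $\dot Y\gamma\in\Pi U_k+\ran Y$.
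\end{enumerate}
\end{lemma}

\begin{proof}
For each $\theta\in\mathcal S$, choose a regular fixed point $s(\theta)$ with output $\alpha^*(\theta)$. Split $\mathcal S$ into countably many parts and keep a non-null one. We may then assume the following.
\begin{itemize}
\item All pairs $(s(\theta),\theta)$ lie in one product of open balls, on which the calls, the update and the output are Lipschitz in $(s,\theta)$.
\item The regularity inequality holds on the whole state ball, with one constant $c$.
\item The set of calls made at $x^*(\theta)$, and the ranks of all matrices $[\Pi u_1,\dots,\Pi u_k,Y]$, do not depend on $\theta\in\mathcal S$.
\end{itemize}
For $\theta,\theta'\in\mathcal S$, regularity gives
\[
c\|s(\theta')-s(\theta)\|\le\|\Phi_\theta(s(\theta'))-\Phi_{\theta'}(s(\theta'))\|=O(\|\theta-\theta'\|).
\]
So $s(\cdot)$ extends to a Lipschitz map on $\Theta$. By the theorems of Rademacher and Lebesgue, some $\theta\in\mathcal S$ is both a point of differentiability of this map and a density point of $\overline{\mathcal S}$. Let $s=s(\theta)$ and let $D$ be the derivative. By density, for every $\dot\theta$ there are $\theta_h\in\mathcal S$ with $\theta_h=\theta+h\dot\theta+o(h)$ as $h\downarrow0$.

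(a) The state $s$ is fixed for $\theta+h\dot\theta$, with unchanged output. Regularity at $\theta_h$ gives $c\|s-s(\theta_h)\|\le\|\Phi_{\theta_h}(s)-s\|=o(h)$. Hence $\alpha^*(\theta_h)=\alpha^*(\theta)+o(h)$.

(b) Here $s(\theta_h)=s+o(h)$, so calls $1,\dots,t$ change by $o(h)$. Call $t$ is made at $x^*(\theta_h)$, which gives $\dot x^*=0$. Next, if $M+h\dot M+o(h)$ has the same rank as $M$ for small $h$, then $\dot M$ maps $\ker M$ into $\ran M$. Apply this to $M=[\Pi u_1,\dots,\Pi u_k,Y]$ and $\dot M=[0,\dot Y]$.
\end{proof}

\begin{lemma}\label{lem:count}
In the setting of Lemma~\ref{lem:typical}, some call is made at $x^*$. Suppose further that for $a=1,\dots,r$ we have indices $k_1\le\dots\le k_r$, listed pairs $(Y_a,\Pi_a)$, vectors $\gamma_a$ with $Y_a\gamma_a\in\Pi_aU_{k_a}$, and linear spaces $W_a$ of perturbations such that:
\begin{enumerate}
\item[(i)] elements of $W_a$ are invisible before the call that uses $u_{k_a}$, and satisfy $\dot x^*=0$ and $\dot Y_b\gamma_b=0$ for $b<a$;
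\item[(ii)] nonzero elements of $W_a$ satisfy $\dot Y_a\gamma_a\notin\Pi_aU_{k_a}+\ran Y_a$.
\end{enumerate}
Then $S\ge N+\sum_a\dim W_a$.
\end{lemma}

\begin{proof}
Let $W_0$ consist of the local perturbations $\dot\cL_j=-\ip{\nabla\cL_j^\theta}{\delta}$, for all $j$, with $\delta\in\R^N$. They match a translation of the problem, so $\dot x^*=\delta$ and $\dim W_0=N$. They are invisible to calls away from $x^*$. By Lemma~\ref{lem:typical}(a), some call is made at $x^*$.

Let $\dot\theta=\sum_{a=0}^r\dot\theta_a$ with $\dot\theta_a\in W_a$ and $D\dot\theta=0$. Lemma~\ref{lem:typical}(b), applied to the first call at $x^*$, gives $\dot x^*=0$ and hence $\dot\theta_0=0$.

Suppose that $\dot\theta_a$ is the first nonzero term. Then $\dot\theta$ is invisible before the call that uses $u_{k_a}$. By (i), it has the same $\dot Y_a\gamma_a$ as $\dot\theta_a$, so (ii) contradicts Lemma~\ref{lem:typical}(b). Thus the map $(\dot\theta_a)_a\mapsto D\sum_a\dot\theta_a$ is injective.
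\end{proof}

\subsection*{A.2. Proof of Theorem \ref{thm:exact}}

\paragraph{Lower bound.} Let $Z=-H^{-1}B$ and $\mathcal T=\{(Ze,e):e\in\R^d\}$. Put $\pi(u)=u_w-Zu_\alpha$, so that $\ker\pi=\mathcal T$. For $\delta\in\R^P$ write $\bar\delta=(\delta,0)$. Then $\mathbf H\bar\delta=\pi^\top H\delta$.

By \eqref{eq:kkt}, a perturbation of $\cL_2$ with gradient $-\mathbf H\bar\delta$ at $x^*$ gives $\dot v=\delta$. So $\theta\mapsto v$ is a submersion, and we may discard the null set where $v=0$. Apply Lemma~\ref{lem:typical} with the pairs $(V,I)$ and $\big(\binom ZI,I\big)$.

We use local perturbations $\dot\cL_1=\frac12(x-x^*)^\top E(x-x^*)$ with $E$ symmetric. Such a perturbation is invisible to a call at $x^*$ whose directions lie in $\ker E$. Linearizing the first equation of \eqref{eq:kkt} gives $\dot x^*\in\mathcal T$. Linearizing the second, and using uniqueness in \eqref{eq:sens}, gives
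\begin{equation}\label{eq:lin}
\dot\alpha^*=0\iff\dot x^*=0\iff EV=-\mathbf H\bar\delta\ \text{ for some }\delta.
\end{equation}
In that case $\dot v=\delta$.

Suppose that $V\notin U$ and that some $\xi\in\mathcal T$ lies outside $U$. Then there is a symmetric $E$ with $EU=0$ and $\xi^\top EV\ne0$. This perturbation is invisible to all calls. Since $\xi^\top\mathbf H\bar\delta=0$ for every $\delta$, it has $\dot\alpha^*\neq0$, contrary to Lemma~\ref{lem:typical}(a). Hence $V\in U$ or $\mathcal T\subseteq U$. In particular $K\ge1$.

\emph{Case 1: $V\in U$.} Let $k$ be least with $V\in U_k$. Choose $\varphi\perp U_{k-1}$ with $\ip\varphi V=1$. The vectors $\delta$ with $\mathbf H\bar\delta\perp U_k$ form a space of dimension at least $P-K$. For each of them, put
\[
E=-(\mathbf H\bar\delta)\varphi^\top-\varphi(\mathbf H\bar\delta)^\top .
\]
Then $EU_{k-1}=0$ and $EV=-\mathbf H\bar\delta$. By \eqref{eq:lin}, $\dot x^*=0$ and $\dot V=\bar\delta$. If $\bar\delta\in U_k$, then $\delta^\top H\delta=0$, so $\delta=0$. Lemma~\ref{lem:count} applies with $r=1$.

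\emph{Case 2: $\mathcal T\subseteq U$.} Let $k$ be least such that $U_k$ contains a nonzero $\xi=(Ze,e)$. Then $\pi U_k=\pi U_{k-1}$. Choose $\varphi\perp U_{k-1}$ with $\ip\varphi\xi=1$. The vectors $p\in\R^P$ orthogonal to $\pi U_{k-1}$ and to $v$ form a space of dimension at least $P-K$. For each of them, put
\[
E=(\pi^\top p)\varphi^\top+\varphi(\pi^\top p)^\top .
\]
Then $EU_{k-1}=0$ and $EV=\ip\varphi V\pi^\top p$, so $\dot x^*=0$ by \eqref{eq:lin}. Also $E\xi=\pi^\top p$. Differentiating $HZe+Be=0$ gives $\dot Ze=-H^{-1}p$. If $(\dot Ze,0)\in U_k+\mathcal T$, then $H^{-1}p\in\pi U_{k-1}$, so $p^\top H^{-1}p=0$ and $p=0$. Lemma~\ref{lem:count} applies again.

In both cases $S\ge P+d+\max\{P-K,0\}$.

\paragraph{Upper bound.} Split $v=(v_a,v_b)$ with $v_a\in\R^{K-1}$, and store $(w,v_b,\alpha)$. Use as directions the first $K-1$ coordinate vectors and $((0,v_b),0)$. The answers determine $\mathbf HV$ for every $v_a$. Choose $v_a$ so that $(Hv+\nabla_w\cL_2)_a=0$, and update
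\[
(w,v_b,\alpha)\leftarrow(w,v_b,\alpha)-\gamma\big(\nabla_w\cL_1,\ (Hv+\nabla_w\cL_2)_b,\ \eta(\nabla_\alpha\cL_2+B^\top v)\big).
\]
The fixed points are the solutions of \eqref{eq:kkt}.

We use a standard fact \cite{kko}. If $J_{11}$ and $J_{22}-J_{21}J_{11}^{-1}J_{12}$ have their spectra in the open right half-plane, then so does $\left(\begin{smallmatrix}J_{11}&J_{12}\\\eta J_{21}&\eta J_{22}\end{smallmatrix}\right)$ for small $\eta>0$.

Here $J_{11}$ is the Jacobian of the first two components in $(w,v_b)$. It is block triangular, and its diagonal blocks are $H$ and a Schur complement of $H$. Where the first two components vanish, the third equals $\eta\nabla F$. So the second matrix is $\nabla^2F\succ0$. Small $\eta$ and then small $\gamma$ give local linear convergence, which persists for small $\theta$. \qed

\subsection*{A.3. Proof of Theorem \ref{thm:bits}}

We need a spectrum on which no low-degree polynomial with value $1$ at the origin has a small geometric mean. Put
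\[
a=\frac{\kappa-1}4,\qquad \omega_i=e^{\mathrm i\pi(2i-1)/(2P)},\qquad \nu_i=\frac{\kappa+1}2+a(\omega_i+\bar\omega_i),\qquad i=1,\dots,P.
\]
The $\nu_i$ are the Chebyshev nodes of $[1,\kappa]$. Let $H_0=\operatorname{diag}(1/\nu_i)$.

\begin{lemma}\label{lem:cheb}
Let $p$ be a polynomial of degree at most $k$ with $p(0)=1$. There is a set of at most $k$ indices such that every $\mathcal J\subseteq\{1,\dots,P\}$ that avoids it satisfies
\[
\prod_{i\in\mathcal J}|p(1/\nu_i)|\ge\left(\frac{\rho^P}{4P\kappa^{P-|\mathcal J|}}\right)^k .
\]
\end{lemma}

\begin{proof}
The polynomial $\nu^kp(1/\nu)$ is monic of degree $k$. Write one of its roots as $z=\frac{\kappa+1}2+a(\chi+1/\chi)$ with $0<|\chi|\le1$. Then
\[
|\nu_i-z|=\frac a{|\chi|}\,|1-\omega_i\chi|\,|1-\bar\omega_i\chi|.
\]
The numbers $\omega_i,\bar\omega_i$ are the $2P$ solutions of $\omega^{2P}=-1$, so $\prod_\omega(1-\omega\chi)=1+\chi^{2P}$.

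Choose one of them so that $\beta=\omega\chi$ has argument $\phi$ with $|\phi|\le\pi/(2P)$, and exclude its index. The other $2P-1$ factors have product $\sum_{j<2P}\beta^j$. After rotation by the angle $-(2P-1)\phi/2$, all terms of this sum have positive real part. The first has real part at least $\sin(\pi/(4P))\ge1/(2P)$. Every further factor that we omit has modulus at most $2$. Hence, with $l=P-|\mathcal J|$,
\[
\prod_{i\in\mathcal J}|\nu_i-z|\ge\frac{a^{P-l}}{2P\,4^{l}}\ge\frac{a^P}{2P\kappa^l}.
\]
The point $z=0$ corresponds to $\chi=-\rho$, so $\prod_{i\in\mathcal J}\nu_i\le\prod_i\nu_i\le2(a/\rho)^P$. Divide the two bounds and multiply over the $k$ roots.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $P\ge12q^3$, and let $\zeta_1,\dots,\zeta_{2q+2}$ be independent standard Gaussian vectors in $\R^P$. Put $\mathcal V=\spn\{H_0^j\zeta_k:0\le j<q,\ k\le2q+2\}$ and $l=2q^2+4q$. Then
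\[
\Pr\big[\dist(H_0^{-1}\zeta_k,\mathcal V)\le\epsilon\sqrt P\ \text{ for }k=1,2\big]\le(C\kappa q^2)^P(\epsilon/\rho^q)^{2(P-l)} .
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be the matrix whose $n=2q^2+2q$ columns are the vectors $H_0^j\zeta_k$. It has rank $n$ almost surely, since taking the $\zeta_k$ with disjoint supports of size $q$ gives a nonzero minor made of Vandermonde blocks. Let $Y=H_0^{-1}[\zeta_1,\zeta_2]$. The rows of $[\Psi,Y]$ are independent.

We first reduce to interpolation on $n$ rows, by the volume sampling argument of \cite{dw}. Let $\mathcal I$ be a set of $n$ rows with $\Psi_{\mathcal I}$ invertible, and let $y$ be a column of $Y$. For $i\notin\mathcal I$, entry $i$ of $y-\Psi\Psi_{\mathcal I}^{-1}y_{\mathcal I}$ equals $\pm\det[\Psi,y]_{\mathcal I\cup\{i\}}/\det\Psi_{\mathcal I}$. The Cauchy--Binet formula gives
\[
\sum_{\mathcal I}(\det\Psi_{\mathcal I})^2\,\|y-\Psi\Psi_{\mathcal I}^{-1}y_{\mathcal I}\|^2\le(n+1)\dist(y,\mathcal V)^2\sum_{\mathcal I}(\det\Psi_{\mathcal I})^2 .
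\]
Add this over the two columns. On the event in question, some $\mathcal I$ satisfies
\[
\|Y-\Psi\Psi_{\mathcal I}^{-1}Y_{\mathcal I}\|_F^2\le P\eta^2,\qquad \eta^2=10q^2\epsilon^2.
\]

Fix $\mathcal I$ and condition on its rows. The other rows $e_i\in\R^2$ of this residual are independent, and
\[
e_i=\nu_i\,\mathbf R(1/\nu_i)\,(\zeta_{1i},\zeta_{2i})^\top+(\text{a linear function of the }\zeta_{ki},\ k\ge3).
\]
Here $\mathbf R$ is a fixed $2\times2$ matrix polynomial of degree at most $q$ with $\mathbf R(0)=I$. Let $p=\det\mathbf R$. Where $p(1/\nu_i)\neq0$, the density of $e_i$ is at most $1/(2\pi|p(1/\nu_i)|)$, and so $\mathbb E\,e^{-\|e_i\|^2/\eta^2}\le\eta^2/|p(1/\nu_i)|$.

Apply Lemma~\ref{lem:cheb} with $k=2q$ and a set $\mathcal J$ of size $P-l$ that also avoids $\mathcal I$. Markov's inequality gives
\[
\Pr\Big[\sum_i\|e_i\|^2\le P\eta^2\Big]\le e^P\eta^{2(P-l)}\big(4P\kappa^l\rho^{-P}\big)^{2q}.
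\]
There are at most $2^P$ sets $\mathcal I$. The claim follows from $2ql\le P$, $(4P)^{2q}\le C^P$ and $\rho\ge1/6$.
\end{proof}

\paragraph{Lower bound.} Let $O$ be a Haar-distributed orthogonal matrix, independent of $\zeta_1$ and $\zeta_2$. Put $H=OH_0O^\top$, $b=O\zeta_1/\sqrt P$, $g=O\zeta_2/\sqrt P$ and
\[
\cL_1=\tfrac12w^\top Hw-b^\top w,\qquad\cL_2=\tfrac12\|\alpha\|^2-g^\top w .
\]
With probability at least $1/2$ we have $\|b\|,\|g\|\le2$. Then Assumption~\ref{as:2} holds, so there is a fixed point. For a state $s$, let $U_s\subseteq\R^P$ be the span of the $w$-blocks of all points and directions in the iteration started from $s$.

\emph{Step 1: a fixed point must nearly span both solutions.} Let $s$ be fixed, with output $\hat\alpha$. Since $d>2q$, some unit vector $e$ is orthogonal to the $\alpha$-blocks of all its points and directions. Let $c\perp U_s$ be a unit vector.

Adding $\pm\ip e\alpha\ip cw$ to either loss preserves Assumption~\ref{as:2} and changes no answer. So $s$ remains fixed, with output $\hat\alpha$. Added to $\cL_2$, this term gives $\nabla F(\hat\alpha)=\hat\alpha\pm\ip c{H^{-1}b}e$. Added to $\cL_1$, it gives $\nabla F(\hat\alpha)=\hat\alpha\pm\ip c{H^{-1}g}e$. All four vectors have norm at most $\epsilon$. As $c$ was arbitrary,
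\begin{equation}\label{eq:both}
\dist(H^{-1}b,U_s)\le\epsilon,\qquad\dist(H^{-1}g,U_s)\le\epsilon .
\end{equation}

\emph{Step 2: a given state rarely does so.} Fix $s$ independently of the problem. We construct $\zeta_3,\dots,\zeta_{2q+2}$ so that $O^\top U_s\subseteq\mathcal V$. This is a version of the reduction to block Krylov spaces in \cite{chewi}.

We reveal $O$ on a growing subspace $\mathcal E$, starting from $\spn\{\zeta_1,\zeta_2\}$. Given everything revealed, $O$ is uniform among the orthogonal maps with the revealed restriction. Each of the two $w$-blocks of the next pass is a known vector $u$. Let $u_\perp$ be its component orthogonal to $O\mathcal E$.

If $u_\perp\ne0$, the direction of $O^\top u_\perp$ is uniform in $\mathcal E^\perp$. We may therefore generate it as the direction of the projection onto $\mathcal E^\perp$ of a fresh Gaussian vector $\zeta$. If $u_\perp=0$, draw $\zeta$ independently. In either case, add $\zeta$ to $\mathcal E$ and reveal $O$ there, so that $O^\top u\in\mathcal E$.

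After both blocks, replace $\mathcal E$ by $\mathcal E+H_0\mathcal E$ and reveal $O$ on it. This determines the answers of the pass. The blocks of pass $t$ involve only powers $H_0^j$ with $j<t$, which proves the inclusion.

Lemma~\ref{lem:ball} now bounds the probability of \eqref{eq:both} for each $s$. A union bound over the states gives
\[
\tfrac12\le2^M(C\kappa q^2)^P(\epsilon/\rho^q)^{2(P-l)}.
\]
Take logarithms and use $l\le6q^2$. If $\epsilon>\rho^q$, the stated bound is trivial.

\paragraph{Upper bound.} Assumption~\ref{as:2} gives $\nabla^2F\preceq LI$ with $L=10\kappa^2$, and $\|\alpha^*\|\le\|\nabla F(0)\|\le15\kappa^2$. For fixed $\alpha$, let $y^*$ be the pair formed by the inner solution and the adjoint. Then
\[
r(y)=\mathbf M(y-y^*),\qquad\mathbf M=\begin{pmatrix}H&0\\\nabla^2_{ww}\cL_2&H\end{pmatrix}.
\]
In the norm $\|y\|_*^2=16\kappa^2\|w\|^2+\|v\|^2$ we have $\|I-\mathbf M\|_*\le1-1/(2\kappa)$. Therefore
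\begin{equation}\label{eq:res}
\tfrac12\|r\|_*\le\|y-y^*\|_*\le2\kappa\|r\|_*,\qquad\|\hat g-\nabla F(\alpha)\|\le4\|y-y^*\|_* .
\end{equation}

Let $\ell$ map $[1/\kappa,1]$ affinely onto $[-1,1]$, and let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kinds. Taking $k$ Chebyshev steps costs $k$ passes and multiplies the error by $\mathsf T_k(\ell(\mathbf M))/\mathsf T_k(\ell(0))$, where $|\mathsf T_k(\ell(0))|\ge\rho^{-k}/2$.

Write $\ell(\mathbf M)=\left(\begin{smallmatrix}A&0\\E&A\end{smallmatrix}\right)$, with $A$ symmetric, $\|A\|\le1$ and $\|E\|\le8$. For $k\ge1$, the three-term recurrence shows that the lower left block of $\mathsf T_k(\ell(\mathbf M))$ is
\[
\mathsf U_{k-1}(A)E+2\sum_{j=1}^{k-1}\mathsf U_{k-1-j}(A)\,E\,\mathsf T_j(A).
\]
Its norm is at most $8k^2$. For $\|\alpha\|\le15\kappa^2$ we have $\|y^*\|_*\le\kappa^C$. So the error after $q-1$ steps is at most $\Delta=(\kappa q)^C\rho^q$ in the norm $\|\cdot\|_*$.

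Put $\tau=\epsilon/(32\kappa L)$ and $\eta=\epsilon/(256\kappa^2L^2)$. The grids are $\eta$-nets of the balls $\|\alpha\|\le15\kappa^2$ and $\|\xi\|_*\le\Delta$. Rounding projects onto the ball and then takes a nearest net point. There are at most $(1+30\kappa^2/\eta)^d(1+2\Delta/\eta)^{2P}$ states, which gives the bound on $M$.

Each iteration falls into one of three cases.
\begin{itemize}
\item If line 3 acts, then $\|y-y^*\|_*>\tau/2$. The ideal correction lies in the ball, so this error decreases by at least $\tau/(4\kappa)-\eta>0$. The architecture is unchanged.
\item If line 4 acts, then $\|\hat g-\nabla F\|\le\epsilon/(4L)$ by \eqref{eq:res}, and $\|\alpha-\alpha^*\|>\epsilon/(2L)$. An exact gradient step contracts this distance by the factor $1-1/L$. The actual step decreases it by at least $\epsilon/(4L^2)-\eta>0$.
\item Otherwise the state is fixed, and $\|\nabla F(\alpha)\|\le3\epsilon/4+\epsilon/(4L)\le\epsilon$.
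\end{itemize}
In the first two cases, the pair $(\|\alpha-\alpha^*\|,\|y-y^*\|_*)$ decreases lexicographically. The state set is finite, so the third case is reached. \qed

\subsection*{A.4. Proof of Corollary \ref{cor:floor}}

We may assume that $\epsilon>0$. Take an $\eta$-net of the ball $\|s\|\le\Gamma$, with $\eta=\epsilon/(\Gamma^3L)$. Define a method on this net. It keeps $s$ if $\|\Phi(s)-s\|\le\Gamma\eta$, and otherwise moves to another net point.

The net point nearest to $s^*$ is fixed. Every fixed point is within $\Gamma^2\eta$ of $s^*$, so the new method is $2\epsilon$-accurate. It has $M\le S\log(1/\epsilon)+CP\log(\Gamma\kappa)$. Since $12q^2\le\delta P/2$, Theorem~\ref{thm:bits} gives
\[
\tfrac\delta2\log(1/\epsilon)\le2q\log(1/\rho)+C\log(\Gamma\kappa q),
\]
which is the claimed bound.

For the last statement, approximate $v$ at the current $(w,\alpha)$ by $q-1$ Chebyshev steps, and use the last pass for $\hat g$. Step along $-(\nabla_w\cL_1,\hat g)$, with step sizes polynomial in $1/\kappa$.

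With $H^{-1}$ in place of its polynomial approximation, $(\nabla_w\cL_1,\hat g)$ is an affine map whose Jacobian has leading block $H$ and Schur complement $\nabla^2F$. Its coefficients and its inverse Jacobian have norm $\kappa^{O(1)}$. The approximation changes the coefficients by $\kappa^{O(1)}\rho^q$. For $q\ge C\sqrt\kappa\log\kappa$ these bounds persist, and the zero of the map moves by $\kappa^{O(1)}\rho^q$. \qed

\subsection*{A.5. Proof of Theorem \ref{thm:multi}}

For $i<m$, let $Y_i$ be the matrix with columns $x^*_{i,A}$, $\emptyset\ne A\subseteq I_i$. Let $\Pi_i$ be the projection onto block $i$.

\paragraph{Step 1: a base problem with independent multipliers.} Start with scalar variables and
\[
\cL_k=\tfrac32x_k^2+x_k(x_{k-1}+x_{k+1}),\qquad x_0=0,\quad x_{m+1}=1 .
\]
The curvatures $a_k=\partial^2_{x_k}F_k$ satisfy $a_1=3$ and $a_{k+1}=3-2/a_k>2$, so the solution is nondegenerate.

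By induction, $\Lambda_k$ is a quadratic form in $y_k$ plus $x_kx_{k+1}$, and its critical point is $x_{k+1}\eta_k$, where
\[
\eta_1=-1/3,\qquad\eta_{k+1}=-(\eta_k,\eta_k,1)/a_{k+1}.
\]
Indeed, the equations for $y_k$ and for $y_k'$ in $\nabla\Lambda_{k+1}=0$ are the same linear system. Hence every $x^*_{i,A}$ is nonzero.

For $\sigma=(\sigma_2,\dots,\sigma_m)\in\{1,2\}^{m-1}$, multiply $\cL_k$ by $\sigma_2\cdots\sigma_k$. By \eqref{eq:lift}, this multiplies $x^*_{i,A}$ by $\prod_{j\in A}\sigma_j$. These monomials are linearly independent functions of $\sigma$. Take the direct sum of the $2^{m-1}$ rescaled problems, and add to $\cL_i$ the squares of any remaining coordinates of $x_i$. Every $Y_i$ then has full column rank, and this persists on a small ball $\Theta$.

Apply Lemma~\ref{lem:typical} with the pairs $(Y_i,\Pi_i)$.

\paragraph{Step 2: the directions span all multipliers.} Since $K<P_m$, there is a unit vector $e\perp\Pi_mU$. Fix $i<m$ and $c\perp\Pi_iU$. Consider the local perturbation
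\[
\dot\cL_i=\ip e{\alpha-\alpha^*}\,\ip c{x_i-x_i^*}\,\psi(x_i-x_i^*),
\]
where $\psi$ is the constant $1$ or a linear form. The first two factors vanish on $x^*+U$, so the perturbation is invisible to all calls.

By \eqref{eq:lift}, $\nabla\dot\Lambda(y^*)$ is zero outside the $\alpha$ block. In that block it equals $\mu e$, where
\[
\mu=\ip c{x^*_{i,I_i}}\quad\text{if }\psi=1,\qquad
\mu=\sum_{\emptyset\ne A\subsetneq I_i}\ip c{x^*_{i,A}}\,\psi(x^*_{i,I_i\setminus A})\quad\text{if $\psi$ is linear}.
\]
Lemma~\ref{lem:lift} and \eqref{eq:sens} give $\dot\alpha^*=-\mu(\nabla^2F_m)^{-1}e$. So $\mu=0$ by Lemma~\ref{lem:typical}(a). The columns of $Y_i$ are independent and $\psi$ is arbitrary, so $c$ is orthogonal to all of them. Thus $\ran Y_i\subseteq\Pi_iU$.

\paragraph{Step 3: each multiplier can be moved before it is used.} As $k$ grows, the dimension of $\ran Y_i\cap\Pi_iU_k$ rises from $0$ to $2^{m-i}-1$ in unit jumps. At each jump $(i,k)$, choose $\xi=Y_i\gamma\in\Pi_iU_k\setminus\Pi_iU_{k-1}$, and choose $\varphi\perp\Pi_iU_{k-1}$ with $\ip\varphi\xi=1$.

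Let $\delta\in\R^{P_i}$ be orthogonal to $\Pi_iU$ and to block $i$ of every gradient returned at $x^*$. There are at most $m(K+1)$ distinct such gradients. So $\delta$ ranges over a space of dimension at least $P_i-(m+1)(K+1)$.

Let $E$ act as $\delta\varphi^\top$ on block $i$ and as zero on the other blocks. Take the local perturbation
\[
\dot\cL_j(x)=\frac{d}{dh}\,\cL_j^\theta\big(x^*+(I-hE)(x-x^*)\big)\Big|_{h=0},\qquad j=1,\dots,m.
\]
This is an infinitesimal form of the resisting-oracle argument of \cite{ny}. The map $E$ annihilates $U_{k-1}$, and $E^\top$ annihilates the returned gradients. So the perturbation is invisible before the call that uses $u_k$.

By \eqref{eq:lift}, the change of variables replaces $Y_i$ by $(I-h\delta\varphi^\top)^{-1}Y_i$, and leaves $x^*$ and the other $Y_{i'}$ unchanged. Hence $\dot x^*=0$ and $\dot Y_i=\delta\varphi^\top Y_i$. This gives $\dot Y_i\gamma=\delta$, which lies outside $\Pi_iU$ unless it is zero. It also gives $\dot Y_i\gamma'=0$ for the vector $\gamma'$ of each earlier jump at level $i$.

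Order all jumps by $k$, breaking ties arbitrarily. Conditions (i) and (ii) of Lemma~\ref{lem:count} hold, so
\[
S\ge\sum_iP_i+\sum_{i<m}(2^{m-i}-1)\big(P_i-(m+1)(K+1)\big).
\]
This implies the stated bound.

\paragraph{Upper bound.} Store $y$ and iterate $y\leftarrow y-\gamma\nabla^2\Lambda(y)\nabla\Lambda(y)$. Expanding \eqref{eq:lift} by the chain rule shows that $\nabla\Lambda$, and the product of $\nabla^2\Lambda$ with a known vector, can be assembled from calls whose number and orders depend only on $m$. The Jacobian of the iteration at $y^*$ is $I-\gamma(\nabla^2\Lambda)^2$. By Lemma~\ref{lem:lift}, it is a contraction for small $\gamma$, and it remains one for small $\theta$. \qed

\end{document}
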